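\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\IL}{\mathbb L}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The law of the limit of SGD]{The law of the limit of stochastic gradient descent\\ on analytic landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the law of the limit of stochastic gradient descent (SGD) on an analytic landscape, for Gaussian perturbations and step-sizes of order $n^{-\gamma}$. Let $\gamma$ lie in an interval $(\frac12,\gamma_0)$ that depends on the landscape. We show that, on the set of minimisers, the law is a finite sum of absolutely continuous measures on submanifolds, and that it charges every level set of the learning coefficient (real log canonical threshold) near each of its points. In particular, every strict local minimiser of the learning coefficient is an atom, although the noise is non-degenerate and the step-sizes are square summable. For $f(z)=(\operatorname{Re}z^q)^2$ the atom at the origin disappears as $\gamma$ crosses $q/(2q-1)$, so $\gamma_0$ cannot be chosen independently of the landscape. As an application, SGD on a deep diagonal network recovers a sparse vector exactly with positive probability.
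\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^d\to\R$ be a non-constant real analytic function. We consider the scheme
\begin{align}\label{eq:sgd}
X_n=X_{n-1}+\gamma_n\bigl(-\nabla f(X_{n-1})+D_n\bigr),\qquad n\in\N,
\end{align}
where
\begin{itemize}
\item the \emph{step-sizes} are $\gamma_n=C_\gamma n^{-\gamma}$ with $C_\gamma>0$ and $\gamma\in(\frac12,1]$,
\item the \emph{perturbations} $D_n$ are independent and $\mathcal N(0,\sigma^2I_d)$-distributed with $\sigma>0$, and
\item the \emph{initial value} $X_0$ is independent of $(D_n)_{n\in\N}$.
\end{itemize}

Bounded trajectories converge almost surely if $\gamma>\frac34$ by Tadi\'c~\cite{Tad15}, and if $\gamma>\frac23$ by Dereich and Kassing~\cite{DK21}; see also~\cite{QMM24}. These results cover much more general perturbations. When the minimisers are not isolated the limit is a random point, and \cite{DK21} names the properties of this point as a subject for further study. We ask for the most basic one. \emph{What does the law of the limit look like, and does it charge the singularities of the set of minimisers?}

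The question matters for the finer theory of SGD. The rates and central limit theorems of~\cite{FGJ20,DK23,KK26} concern points near which the minimisers form a manifold and $f$ is non-degenerate in the normal directions. One might expect the limit to avoid all exceptional points, since the perturbations have densities and $\sum\gamma_n^2<\infty$, so that the scheme has only a finite amount of diffusion at its disposal. We show that this expectation is false.

A preference of noisy dynamics for flat minima is known in other regimes. Low temperature Gibbs measures concentrate on the flattest minimisers~\cite{Hwa80}, and for analytic functions the relevant notion of flatness is the learning coefficient of singular learning theory~\cite{Wat09}. Along a non-degenerate manifold of minimisers, small constant step-sizes lead to a limiting diffusion~\cite{Kat91,LWA22}. Closest to our question are two recent articles. Larsson~\cite{Lar26} studies Langevin dynamics along the zero set of an analytic potential by means of Dirichlet forms, and Wang and Zhu~\cite{WZ26} study the selection of singular minimisers by simulated annealing. In~\eqref{eq:sgd} the temperature decays polynomially and the process freezes before it reaches a global equilibrium. Collapse of SGD onto special sets also occurs in~\cite{CKYG23}, where it is caused by noise that degenerates on these sets. We are not aware of an earlier description of the law of the limit of~\eqref{eq:sgd} near singular minimisers.

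Throughout, $U\subset\R^d$ is an open ball such that $f\ge0$ on a neighbourhood of $\bar U$, and
\[
Z=\{x\in U:f(x)=0\}
\]
is non-empty. After subtracting a constant, this covers any bounded part of the set of global minimisers, as well as the neighbourhood of any local minimiser.

\begin{defi}
\begin{enumerate}
\item The \emph{learning coefficient} of $x\in Z$ is
\[
\lambda(x)=\sup\{c>0: f^{-c}\text{ is integrable on a neighbourhood of }x\}.
\]
\item We write $\IL_Z$ for the event that $(X_n)$ is bounded and all its accumulation points lie in $Z$.
\item The \emph{limit law} is the sub-probability measure on $Z$ given by
\[
\mu(A)=\P\bigl(X_\infty:=\lim_{n\to\infty}X_n\text{ exists and lies in }A\bigr).
\]
\end{enumerate}
\end{defi}

The volume of $\{f\le\eps\}$ near $x$ is of order $\eps^{\lambda(x)}$, up to logarithmic factors. If $Z$ is a manifold of codimension $k$ near $x$ and the Hessian has rank $k$, then $\lambda(x)=k/2$. Our main result is the following.

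\begin{theorem}\label{theo1}
There exist $\gamma_0>\frac12$ and a partition of $Z$ into finitely many submanifolds $S_1,\dots,S_J$, both depending only on $f$ and $U$, such that the following holds for all $\gamma\in(\frac12,\gamma_0)$ and all $C_\gamma$, $\sigma$ and $X_0$.
\begin{enumerate}
\item[(i)] Almost surely on $\IL_Z$, the limit $X_\infty$ exists and
\[
|X_n-X_\infty|=O\bigl(n^{\frac12-\gamma}\sqrt{\log n}\bigr).
\]
\item[(ii)] The restriction of $\mu$ to each $S_j$ is absolutely continuous with respect to the volume measure of $S_j$. In particular, $\mu$ has only finitely many atoms.
\item[(iii)] For every $x\in Z$ and every neighbourhood $V$ of $x$,
\[
\mu\bigl(\{y\in V\cap Z:\lambda(y)=\lambda(x)\}\bigr)>0 .
\]
In particular, every strict local minimiser of $\lambda$ is an atom of $\mu$.
\end{enumerate}
\end{theorem}

\begin{rem}
\begin{enumerate}
\item The function $\lambda$ is lower semicontinuous and takes finitely many values. Hence the set where it is not locally constant is closed and nowhere dense in $Z$. Part~(iii) says that every level set of $\lambda$ is charged near each of its points, however thin it is. A Gibbs measure on $U$, in contrast, retains only the smallest value of $\lambda$ in the low temperature limit.
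\item The proof gives $\gamma_0=N_*^2/(2N_*^2-1)$ for an integer $N_*\ge2$ that is read off from a resolution of singularities of $f$. As this is smaller than $\frac23$, the existence of the limit does not follow from~\cite{DK21}. This is why we include~(i).
\item The proof uses that the perturbation is isotropic and Gaussian. We do not decide which of the manifolds $S_j$ carry mass beyond those provided by~(iii).
\end{enumerate}
\end{rem}

Our second result shows that a restriction on $\gamma$ is necessary. For $f(z)=(\operatorname{Re}z^q)^2$ on $\mathbb C=\R^2$ with $q\ge3$ one has $\lambda(0)=1/q$, and $\lambda=\frac12$ at all other zeros. The gradient flow conserves $\operatorname{Im}z^q$, so it converges to the origin only from a null set of initial values. An atom at the origin is therefore created by the noise.

\begin{theorem}\label{theo2}
Let $f(z)=(\operatorname{Re}z^q)^2$ with an integer $q\ge3$. Then
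\[
\P(X_n\to0)>0\ \text{ if }\ \gamma<\frac q{2q-1},\qquad \P(X_n\to0)=0\ \text{ if }\ \gamma>\frac q{2q-1}.
\]
Consequently, there is no $\gamma_0>\frac12$ for which Theorem~\ref{theo1}(iii) holds for all polynomials.
\end{theorem}

In Section~\ref{sec2} we replace the scheme by a diffusion on a finite time interval whose inverse temperature blows up at the end. Sections~\ref{sec3} and~\ref{sec4} contain the proofs of Theorems~\ref{theo1} and~\ref{theo2}. Section~\ref{sec5} applies Theorem~\ref{theo1} to sparse recovery with diagonal networks.

\section{Comparison with a diffusion}\label{sec2}

We measure time by the variance that is still to come and set
\[
t_n=-\sigma^2\sum_{k>n}\gamma_k^2,\qquad p=\frac{\gamma}{2\gamma-1}.
\]
Then $t_n\uparrow0$ and $|t_n|=\mathrm{const}\cdot n^{1-2\gamma}(1+O(1/n))$. Hence there is $C_\beta>0$ such that $\beta(t)=C_\beta|t|^{-p}$ satisfies
\[
\tfrac12\beta(t)\,\sigma^2\gamma_n=1+O(1/n)\qquad\text{for }t\in[t_{n-1},t_n].
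\]
Note that $\dot\beta/\beta=p/|t|$, and that $p\to\infty$ as $\gamma\downarrow\frac12$.

Fix a non-negative $\tilde f\in C_c^\infty(\R^d)$ that agrees with $f$ near $\bar U$. Let $(Y_t)_{t\in[t_0,0)}$ solve
\begin{align}\label{eq:sde}
\dd Y_t=-\tfrac12\beta(t)\nabla\tilde f(Y_t)\,\dd t+\dd W_t,
\end{align}
where $W$ is a Brownian motion on $[t_0,0]$ and $Y_{t_0}$ is an independent standard Gaussian vector. Every $Y_t$ has a strictly positive density. Since the drift moves $Y$ by $O(\gamma_n)$ during $[t_{n-1},t_n]$, the oscillation of $Y$ on this interval tends to zero almost surely. So $(Y_t)$ and $(Y_{t_n})$ have the same accumulation points.

The comparison of an Euler scheme with a diffusion by Girsanov's theorem is standard, see e.g.~\cite{Dal17}. For square summable step-sizes it works on the whole time axis.

\begin{lemma}\label{le:transfer}
Let $A$ be a measurable set of sequences that is invariant under changing finitely many entries and contains only sequences that eventually stay in $U$. Then $\P((X_n)\in A)=0$ if and only if $\P((Y_{t_n})\in A)=0$.
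\end{lemma}

\begin{proof}
Let $\hat Y$ solve $\dd\hat Y_t=-(\sigma^2\gamma_n)^{-1}\nabla\tilde f(\hat Y_{t_{n-1}})\,\dd t+\dd W_t$ on $[t_{n-1},t_n]$. Then $(\hat Y_{t_n})$ is the scheme~\eqref{eq:sgd} for $\tilde f$. Start $Y$ and $\hat Y$ at time $t_N$ in the same point. Along a path $y$, the two drifts differ on $[t_{n-1},t_n]$ by at most
\[
C\gamma_n^{-1}\bigl(|y_t-y_{t_{n-1}}|+n^{-1}\bigr).
\]
Under both laws $\E|y_t-y_{t_{n-1}}|^2\le C\gamma_n^2$. By Girsanov's theorem, both relative entropies on $[t_N,v]$ are at most $C\sum_n(\gamma_n^2+n^{-2})$, uniformly in $v<0$. The density martingales are thus uniformly integrable, and the two laws on $[t_N,0)$ are equivalent.

For $N\ge1$, both $X_N$ and $Y_{t_N}$ have strictly positive densities. By the Markov property, each probability in the statement is positive if and only if there is an $N\ge1$ with the following property: from a set of starting points in $U$ of positive measure, the respective sequence started at step $N$ stays in $U$ and belongs to $A$ with positive probability. This property is the same for $f$ and $\tilde f$, and it is the same for $\hat Y$ and $Y$.
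\end{proof}

It therefore suffices to prove our statements for $Y$. In Section~\ref{sec3} we write $f$ for $\tilde f$.

\section{Proof of Theorem~\ref{theo1}}\label{sec3}

Section~\ref{sec31} constructs vector fields adapted to $f$. In Section~\ref{sec32} we use them to bound the drift and obtain convergence, and in Section~\ref{sec33} to obtain absolute continuity. Section~\ref{sec34} gives a criterion for convergence to a prescribed set, which we verify in Section~\ref{sec35}. The parts are assembled in Section~\ref{sec36}.

The letter $C$ denotes deterministic constants that may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may be random.

\subsection{Vector fields adapted to the landscape}\label{sec31}

We call a vector field on $\R^d$ \emph{admissible} if it is measurable, bounded and compactly supported, and its distributional divergence is a bounded function. Compactly supported Lipschitz fields are admissible.

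We use Hironaka's theorem in the following form, see~\cite{Hir64,BM97} and~\cite[Chapter~2]{Wat09}. There are a neighbourhood $U'$ of $\bar U$, an analytic manifold $M$ and a proper analytic surjection $g:M\to U'$ that is an isomorphism over $U'\setminus f^{-1}(0)$, such that every zero of $f\circ g$ is the centre of a chart $y=(y_1,\dots,y_d)$ with
\begin{align}\label{eq:res}
f\circ g=\prod_{i=1}^r y_i^{N_i},\qquad|\det Dg|=a(y)\prod_{i=1}^r|y_i|^{h_i}.
\end{align}
Here $r\ge1$, the $N_i$ are positive even integers, $h_i\in\N_0$, and $a$ is positive and analytic. We take all charts to be cubes with $|y_i|<1/e$ that are relatively compact in a larger chart of the same kind.

We call $(h_i+1)/N_i$ the \emph{ratio} of the hyperplane $\{y_i=0\}$, $i\le r$. By~\eqref{eq:res}, $\lambda(x)$ is the smallest ratio of a hyperplane through a point of $g^{-1}(x)$. Hence each set $\{\lambda\le c\}$ is closed and subanalytic in $U$. Let $N_*$ be the maximum of $\sum_{i\le r}N_i$ over all charts centred above $\bar U$; it is finite by compactness. In these charts all ratios are at least $1/N_*$, and distinct ratios differ by at least $1/N_*^2$.

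Consider a field $\sum_{i\le r}w_i\,y_i\partial_i$ with compact support in a chart. Suppose that the $w_i$ are smooth off the hyperplanes and that $w_i$ and $y_i\partial_iw_i$ are bounded. The image of this field under $g$ is defined off $f^{-1}(0)$, and we extend it by zero. It is admissible, and its divergence, read in the chart, is
\begin{align}\label{eq:div}
\sum_{i\le r}\bigl((h_i+1)w_i+y_i\partial_iw_i+w_i\,y_i\partial_i\log a\bigr).
\end{align}
Indeed, integration by parts in $y_i$ produces no boundary term at $y_i=0$.

\begin{lemma}\label{le:euler}
With $c=1/N_*$, there are an admissible field $b$ and an open set $O$ with $Z\subset O\subset U$ such that
\begin{align}\label{eq:euler}
\langle b,\nabla f\rangle=f\quad\text{and}\quad|b|\le Cf^{c}\qquad\text{on }O.
\end{align}
\end{lemma}

\begin{proof}
Cover $g^{-1}(f^{-1}(0)\cap\bar U)$ by finitely many charts centred in this set. Take smooth functions $\chi_\alpha\ge0$, compactly supported in these charts, whose sum is $1$ near the set. In the chart $\alpha$ put
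\[
b_\alpha=\sum_{i\le r}\frac{\omega_i}{N_i}\,y_i\partial_i,\qquad\omega_i=\frac{y_i^{-2}}{\sum_{k\le r}y_k^{-2}}.
\]
Then $b_\alpha(f\circ g)=f\circ g$, the functions $\omega_i$ and $y_i\partial_i\omega_i$ are bounded, and
\[
|\omega_iy_i|\le\min_{k\le r}|y_k|\le(f\circ g)^{1/N_*}.
\]
Let $b$ be the image of $\sum_\alpha\chi_\alpha b_\alpha$. Since $g$ is proper, $\sum_\alpha\chi_\alpha=1$ above a neighbourhood of $Z$.
\end{proof}

The second tool is Parusi\'nski's theorem on Lipschitz stratifications~\cite{Par94}. Given a compact subanalytic set and finitely many compact subanalytic subsets, there is a finite stratification of the set into analytic submanifolds, compatible with the subsets, with the following property. For every $m$, every Lipschitz field on the union of the strata of dimension at most $m$ that is tangent to these strata extends to a Lipschitz field on the whole set that is tangent to all strata.

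\begin{lemma}\label{le:lip}
There is a partition of $Z$ into finitely many analytic submanifolds such that the following holds for each member $S$. Every smooth, compactly supported tangent field on $S$ extends to a compactly supported Lipschitz field $\xi$ on $\R^d$ with $|\langle\xi,\nabla f\rangle|\le Cf$ on $U$.
\end{lemma}

\begin{proof}
Let $R>\max_{\bar U}f$. Stratify $\bar U\times[-R,R]$ compatibly with the graph of $f$ over $\bar U$, with $\bar U\times\{0\}$ and with $\partial U\times[-R,R]$. Then $Z\times\{0\}$ is a union of strata, and these form the partition.

Extend the given field by zero to the remaining strata of dimension at most $\dim S$, and then to a Lipschitz field $(\xi',\xi'')$ with values in $\R^d\times\R$ that is tangent to all strata. Since $\xi''$ vanishes on $\bar U\times\{0\}$, we have $|\xi''(x,f(x))|\le Cf(x)$. Tangency to the graph gives
\[
\xi''(x,f(x))=\langle\xi'(x,f(x)),\nabla f(x)\rangle.
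\]
So any compactly supported Lipschitz extension of $\xi(x)=\xi'(x,f(x))$, $x\in\bar U$, has the required properties.
\end{proof}

\subsection{Bounding the drift term}\label{sec32}

For an admissible field $\zeta$ we set
\[
J_t^\zeta=\int_{t_0}^t\bigl(\beta(s)\langle\zeta,\nabla f\rangle-\dv\zeta\bigr)(Y_s)\,\dd s.
\]
The generator of $Y$ is $\mathcal L_t=\frac12e^{\beta f}\dv(e^{-\beta f}\nabla\,\cdot\,)$. The next lemma is a time-dependent version of the Feynman--Kac bound for reversible processes, compare~\cite[Appendix~1]{KL99}.

\begin{lemma}\label{le:exp}
There is a constant $C_0$ such that, for every admissible $\zeta$, every $v\in(t_0,0)$ and every bounded measurable $\kappa:[t_0,v]\to\R$,
\[
\E\Bigl[\mathbf 1_U(Y_v)\exp\Bigl(\int_{t_0}^v\kappa\,\dd J^\zeta-\int_{t_0}^v\bigl(2\kappa^2|\zeta(Y_t)|^2+\tfrac12\dot\beta f(Y_t)\bigr)\,\dd t\Bigr)\Bigr]\le C_0.
\]
\end{lemma}

\begin{proof}
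Since each $Y_t$ has a density, mollification and dominated convergence allow us to assume that $\zeta$ and $\kappa$ are smooth. Fix $\chi\in C_c^\infty(\R^d)$ with $\chi\ge\mathbf 1_U$, and set
\[
Q=\kappa\bigl(\beta\langle\zeta,\nabla f\rangle-\dv\zeta\bigr)-2\kappa^2|\zeta|^2.
\]
Let $w$ be the Feynman--Kac solution of $\partial_tw+\mathcal L_tw+(Q-\frac12\dot\beta f)w=0$ with $w(v,\cdot)=\chi$. Integration by parts gives
\[
\int Qw^2e^{-\beta f}=\int\bigl(2\kappa w\langle\zeta,\nabla w\rangle-2\kappa^2|\zeta|^2w^2\bigr)e^{-\beta f}\le\frac12\int|\nabla w|^2e^{-\beta f}.
\]
Therefore
\[
\frac{\dd}{\dd t}\int w^2e^{-\beta f}=\int\bigl(|\nabla w|^2-2Qw^2\bigr)e^{-\beta f}\ge0,
\]
so that $\int w(t_0,\cdot)^2e^{-\beta(t_0)f}\le\int\chi^2$. The expectation in the statement is at most $\E[w(t_0,Y_{t_0})]$. As $f$ is bounded and the density of $Y_{t_0}$ is square integrable, the Cauchy--Schwarz inequality finishes the proof.
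\end{proof}

Put $\tau_k=2^{-k}t_0$ and $I_k=[\tau_k,\tau_{k+1}]$. In Sections~\ref{sec32} to~\ref{sec34} we work under the following assumption.

\smallskip
\noindent{\bf Assumption (E).} Property~\eqref{eq:euler} holds for an admissible field $b$, an open set $O$ with $Z\subset O\subset U$, and some $c\in(0,\frac12]$ with $2cp>1$.
\smallskip

We write $\IL_O$ for the event that $Y_t\in O$ for all $t$ close to $0$.

\begin{prop}\label{prop:drift}
Assume (E). Let $\zeta$ be admissible and let $(\kappa_k)$ be a sequence of positive reals. Then, almost surely on $\IL_O$,
\begin{enumerate}
\item[(a)] $\int_{t_0}^{\tau_k}\dot\beta f(Y_t)\,\dd t=O(k)$,
\item[(b)] $\sup_{t\in I_k}|J_t^\zeta-J_{\tau_k}^\zeta|\le2\kappa_k\int_{I_k}|\zeta(Y_t)|^2\,\dd t+O(k/\kappa_k+2^{-k})$,
\item[(c)] $Y_*=\lim_{t\uparrow0}Y_t$ exists and $|Y_t-Y_*|=O\bigl(\sqrt{|t|\log(1/|t|)}\bigr)$.
\end{enumerate}
\end{prop}

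\begin{proof}
Suppose that for each $k$ we are given at most $C2^{kp}$ triples $(\zeta,v,\kappa)$ with $v\ge\tau_k$. By Lemma~\ref{le:exp}, Markov's inequality and the Borel--Cantelli lemma, almost surely on $\IL_O$ the exponents in Lemma~\ref{le:exp} of all these triples are at most $(p+1)k$ for large $k$.

(a): Take the field $b$, $v=\tau_k$ and $\kappa=\dot\beta/\beta=p/|t|$. The times before $Y$ finally enters $O$ contribute $O(1)$. By~\eqref{eq:euler} and the boundedness of $\dv b$,
\[
\frac12\int_{t_0}^{\tau_k}\dot\beta f(Y_t)\,\dd t\le O(k)+C\int_{t_0}^{\tau_k}t^{-2}f(Y_t)^{2c}\,\dd t.
\]
Since $2c\le1$,
\[
t^{-2}f^{2c}\le t^{-2}\beta^{-2c}(1+\beta f)\le C|t|^{2cp-1}\bigl(|t|^{-1}+\dot\beta f\bigr).
\]
The factor $|t|^{2cp-1}$ tends to zero, so the term with $\dot\beta f$ can be absorbed into the left-hand side.

(b): Take $v=\tau_{k+1}$ and $\kappa=\pm\kappa_k\mathbf 1_{[\tau_k,t]}$, where $t$ runs through a grid in $I_k$ of mesh $2^{-k(p+1)}$. Together with~(a) this gives the bound on the grid. Between neighbouring grid points $J^\zeta$ changes by at most $C2^{-k}$.

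(c): Choose $\zeta$ equal to the $i$-th unit vector on $U$. On $\IL_O$ and for large $k$, the increments of $Y^{(i)}$ on $I_k$ are those of $W^{(i)}-\frac12J^\zeta$. Apply~(b) with $\kappa_k=\sqrt{k2^k}$ and use the Gaussian tail bound for $W$. This shows that the oscillation of $Y$ on $I_k$ is $O(\sqrt{k2^{-k}})$. Summing over $k$ gives the claim.
\end{proof}

\subsection{Absolute continuity along the strata}\label{sec33}

We show that the drift along a stratum is much smaller than the remaining noise. The passage from such an estimate to a density follows the idea of Fournier and Printems~\cite{FP10}; see also~\cite{DR14}.

\begin{prop}\label{prop:ac}
Assume (E). Let $S$ be one of the manifolds of Lemma~\ref{le:lip} and let $\mathcal N\subset S$ be a Borel set of volume zero. Then $\P(Y_*\text{ exists and lies in }\mathcal N)=0$.
\end{prop}

\begin{proof}
We may assume that $m=\dim S\ge1$. Near a given point of $S$, compose the nearest point projection onto $S$ with a chart of $S$, and cut off. This yields a ball $B\subset O$ around the point and a map $\pi\in C_c^\infty(\R^d,\R^m)$ such that
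\begin{itemize}
\item $D\pi$ has rank $m$ on $\bar B$,
\item $\pi$ is a chart on $S\cap B$, and
\item the gradients $\nabla\pi_i$ are tangent to $S$ on $S\cap B$.
\end{itemize}
Countably many such balls cover $S$, so we may assume $\mathcal N\subset B$. Let $\mathbb A$ be the event that $Y_*$ exists and lies in $S\cap B$. It is contained in $\IL_O$.

\smallskip
\noindent\underline{Step 1:} The tangential drift. By Lemma~\ref{le:lip} there are compactly supported Lipschitz fields $\xi_i$ with $\xi_i=\nabla\pi_i$ on $S\cap B$ and $|\langle\xi_i,\nabla f\rangle|\le Cf$ on $U$. Put $\zeta_i=\nabla\pi_i-\xi_i$. By It\^o's formula, $\dd\pi(Y_t)=D\pi(Y_t)\,\dd W_t+\dd A_t$ with
\[
2\,\dd A_t^{(i)}=\bigl(\Delta\pi_i-\dv\zeta_i-\beta\langle\xi_i,\nabla f\rangle\bigr)(Y_t)\,\dd t-\dd J_t^{\zeta_i}.
\]
On $\mathbb A$, Proposition~\ref{prop:drift}(a) gives $\int_{I_k}\beta f(Y_t)\,\dd t=O(k2^{-k})$. Moreover $\zeta_i(Y_*)=0$, so part~(c) gives $\int_{I_k}|\zeta_i(Y_t)|^2\,\dd t=O(k4^{-k})$. Using part~(b) with $\kappa_k=2^k$, we obtain
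\begin{align}\label{eq:tang}
\sup_{t\in I_k}|A_t-A_{\tau_k}|=O(k2^{-k})\qquad\text{almost surely on }\mathbb A.
\end{align}

\noindent\underline{Step 2:} Removing the restriction to $\mathbb A$. Fix $N$ and condition on $\{Y_{\tau_N}\in B\}$. Let $T$ be the first time $t\ge\tau_N$ at which either $Y_t\notin B$, or $t\in I_k$ for some $k\ge N$ and
\[
|Y_t-Y_{\tau_k}|\ge2^{-k/3}\quad\text{or}\quad|A_t-A_{\tau_k}|\ge2^{-3k/4}.
\]
Set $T=0$ if there is no such time; in that case $Y$ and $A$ have limits at $0$. Define
\[
R=\pi(Y_{\tau_N})+\int_{\tau_N}^0D\pi(Y_{t\wedge T})\,\dd W_t+A_T-A_{\tau_N}.
\]
By~\eqref{eq:tang} and Proposition~\ref{prop:drift}(c), almost surely on $\mathbb A$ there is an $N$ with $Y_{\tau_N}\in B$ and $T=0$, and then $R=\pi(Y_*)$. Since $\pi(\mathcal N)$ is a Lebesgue null set, it suffices to prove that $R$ has a density.

\smallskip
\noindent\underline{Step 3:} The density. For $k\ge N$, the definition of $T$ gives
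\[
R=R_k+D\pi(Y_{\tau_k\wedge T})(W_0-W_{\tau_k})+E_k,
\]
where $R_k$ is determined at time $\tau_k$ and
\[
\E|E_k|\le C(2^{-k/2-k/3}+2^{-3k/4})\le C2^{-3k/4}.
\]
Given the past up to time $\tau_k$, the middle term is Gaussian with covariance at least $C^{-1}2^{-k}I_m$.

Let $\varphi_k$ be the centred Gaussian density with covariance $2^{-5k/4}I_m$, and let $\theta_k=\varphi_{k+1}-\varphi_k$. Then $\|\nabla\theta_k\|_{L^1}\le C2^{5k/8}$. Convolving $\theta_k$ with a Gaussian law of covariance at least $C^{-1}2^{-k}I_m$ gives a function of $L^1$-norm at most $C2^{k}2^{-5k/4}$. Hence the law $\P_R$ of $R$ satisfies
\[
\|\P_R*\theta_k\|_{L^1}\le C2^{-k/4}+\E|E_k|\,\|\nabla\theta_k\|_{L^1}\le C2^{-k/8}.
\]
Thus $\P_R*\varphi_k$ converges in $L^1$, and its limit is a density of $\P_R$.
\end{proof}

\subsection{A trapping criterion}\label{sec34}

To show that $Y$ can converge to a given set, we exhibit localised Gibbs densities that concentrate on this set and can be transported into each other at finite cost. Transporting Gibbs measures along a cooling schedule is an idea from~\cite{VJ08}, and the cost of the transport appears in the analysis of annealed Langevin algorithms in~\cite{GTC24}. We also allow an integrable error in the continuity equation. No mixing estimate is needed.

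\begin{prop}\label{prop:trap}
Assume (E). Let $B\subset O$ be an open ball and let $K\subset B$ be compact. For $t\in[t_*,0)$, let $\psi_t$ be smooth in $(t,x)$ and supported in a fixed compact subset of $B$, and let $a_t$ be an admissible field multiplied by a continuous function of $t$. Put $\nu_t=\psi_t^2e^{-\beta(t)f}$ and
\[
\mathcal E(t)=\|\partial_t\nu_t-\dv(a_t\nu_t)\|_{L^1}+\int|\nabla\psi_t-\psi_ta_t|^2e^{-\beta(t)f}.
\]
Suppose that
\begin{enumerate}
\item[(a)] $\liminf_{t\uparrow0}\int\nu_t>0$,
\item[(b)] $\lim_{t\uparrow0}\int_{\{\dist(\cdot,K)>\delta\}}\nu_t=0$ for every $\delta>0$, and
\item[(c)] $\int_{t_*}^0\mathcal E(t)\,\dd t<\infty$.
\end{enumerate}
Then $\P(Y_*\text{ exists and lies in }K)>0$.
\end{prop}

\begin{proof}
By (a) and (c) we can fix $s<0$ with $\int\nu_s>0$ and $\int_s^0\mathcal E\le\frac14\int\nu_s$. Let $\chi:\R^d\to[0,1]$ be smooth and zero near $K$. For $s\le t<v<0$ and $x\in B$ put
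\[
w(t,x)=\E_{t,x}\bigl[\max\bigl(\chi(Y_v),\mathbf 1\{Y\text{ leaves }B\text{ during }[t,v]\}\bigr)\bigr].
\]
This function takes values in $[0,1]$, solves $\partial_tw+\mathcal L_tw=0$ in $B$, and tends to $\chi$ as $t\uparrow v$. Integration by parts gives
\begin{align*}
\frac{\dd}{\dd t}\int w^2\nu_t&=\int w^2\bigl(\partial_t\nu_t-\dv(a_t\nu_t)\bigr)\\
&\quad+\int\bigl(\psi_t^2|\nabla w|^2+2w\psi_t\langle\nabla\psi_t-\psi_ta_t,\nabla w\rangle\bigr)e^{-\beta f}\ \ge\ -\mathcal E(t).
\end{align*}
Therefore $\int w(s,\cdot)^2\nu_s\le\int\chi^2\nu_v+\frac14\int\nu_s$.

Let $\P'$ be the law of the diffusion started at time $s$ with density $\nu_s/\int\nu_s$. It is absolutely continuous with respect to the law of $(Y_t)_{t\ge s}$. So by Proposition~\ref{prop:drift}(c), $Y_*$ exists $\P'$-almost surely on the event that $Y$ never leaves $B$. Apply Jensen's inequality and let $v\uparrow0$, using~(b). This gives
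\[
\P'\bigl(Y\text{ leaves }B,\text{ or }\chi(Y_*)=1\bigr)\le\tfrac12.
\]
As $\chi$ can be taken equal to $1$ outside any neighbourhood of $K$, we get $\P'(Y_*\text{ exists and lies in }K)\ge\frac12$. The claim follows by absolute continuity.
\end{proof}

\subsection{Verification of the criterion}\label{sec35}

\begin{prop}\label{prop:charge}
Let $p>N_*^2$, $x\in Z$ and let $V$ be a neighbourhood of $x$. With positive probability, $Y_*$ exists and lies in $\{y\in V\cap Z:\lambda(y)=\lambda(x)\}$.
\end{prop}

\begin{proof}
Assumption (E) holds by Lemma~\ref{le:euler}. Write $\lambda_0=\lambda(x)$, and fix $\eps$ with $1/p<\eps<1/N_*^2$.

\smallskip
\noindent\underline{Step 1:} Choice of a point and of charts. We shrink $V$ to a ball in $O$ such that $\lambda\ge\lambda_0$ on $V\cap Z$. The set $\Sigma=\{y\in V\cap Z:\lambda(y)=\lambda_0\}$ is non-empty and subanalytic, so it is an analytic submanifold near one of its points~\cite{BM88}. After replacing $V$ by a neighbourhood of that point, we have analytic coordinates $(\pi,\rho):V\to\R^m\times\R^{d-m}$ with $\Sigma=\{\rho=0\}$.

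For $r\ge1$, the points of $g^{-1}(V)$ that lie on exactly $r$ hyperplanes form a manifold. By Sard's theorem there is $x'\in\Sigma$ such that $\pi(x')$ is a regular value of $\pi\circ g$ on each of these manifolds. Consequently, every point of $g^{-1}(x')$ is the centre of a chart~\eqref{eq:res}, mapped into $V$, in which the components of $\pi\circ g-\pi(x')$ are among the coordinates $y_{r+1},\dots,y_d$. Cover $g^{-1}(x')$ by finitely many such charts. Choose smooth $\chi_\alpha\ge0$, compactly supported in them, and a ball $B\subset V$ around $x'$ with $\sum_\alpha\chi_\alpha=1$ on $g^{-1}(B)$.

In the chart $\alpha$, call an index $i\le r$ \emph{critical} if its ratio equals $\lambda_0$. All other ratios are at least $\lambda_0+1/N_*^2$. Let $j_\alpha$ be the number of critical indices, and let $j_*=\max_\alpha j_\alpha\ge1$.

\smallskip
\noindent\underline{Step 2:} The transport field. Put $\ell_i=\log(1/|y_i|)\ge1$ and
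\[
\Lambda=\sum_{i\text{ crit.}}N_i\ell_i,\qquad b_\alpha=\sum_{i\text{ crit.}}\frac{\ell_i}{\Lambda}\,y_i\partial_i,\qquad e_\alpha=\frac1\Lambda\sum_{i\text{ crit.}}\ell_ie^{-\ell_i}.
\]
If $j_\alpha=0$ we set $\Lambda=0$ and $b_\alpha=0$. Let $\hat b$ be the image of $\sum_\alpha\chi_\alpha b_\alpha$ under $g$. It is admissible.

Let $j_\alpha\ge1$. Then $b_\alpha(f\circ g)=f\circ g$. Using~\eqref{eq:div} and $y_i\partial_i=-\partial/\partial\ell_i$, we find
\begin{align}\label{eq:divb}
\Bigl|\dv b_\alpha-\lambda_0+\frac{j_\alpha-1}{\Lambda}\Bigr|+|b_\alpha\chi_\alpha|\le Ce_\alpha,
\end{align}
where the divergence is taken with respect to $|\det Dg|\,\dd y$.

By the choice of the charts, $b_\alpha(\pi\circ g)=0$. The critical hyperplanes are mapped into $\Sigma$, so $\rho\circ g$ is divisible by $\prod_{i\text{ crit.}}y_i$. The same is then true of $y_k\partial_k(\rho\circ g)$ for every $k$. Hence
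\begin{align}\label{eq:speed}
|Dg\,b_\alpha|\le C\prod_{i\text{ crit.}}|y_i|\le Ce^{-\Lambda/N_*}.
\end{align}

\noindent\underline{Step 3:} Integral estimates. For $\beta\ge e^2$ put $L=\log\beta$ and
\[
G_\beta=\beta^{\lambda_0}L^{1-j_*}e^{-\beta f}.
\]
We write $\int_\alpha\Psi$ for the integral of $\Psi$ over the chart $\alpha$ with respect to the pull-back of $G_\beta\,\dd x$.

Let $\Lambda'$ be the sum of $N_i\ell_i$ over the non-critical $i\le r$, and let $z=\Lambda+\Lambda'-L$, so that $\beta f\circ g=e^{-z}$. In each orthant, and in the variables $\ell_1,\dots,\ell_r,y_{r+1},\dots,y_d$, the pull-back has a density comparable to
\begin{align}\label{eq:dens}
L^{1-j_*}\exp\Bigl(-\lambda_0z-e^{-z}-\sum_{i\text{ non-crit.}}(h_i+1-\lambda_0N_i)\ell_i\Bigr).
\end{align}
The last sum is at least $\Lambda'/N_*^2$. Since $\eps<\lambda_0$, we also have
\[
(1+e^{-z})\exp(-\lambda_0z-e^{-z})\le Ce^{-\eps|z|}\le Ce^{-\eps|\Lambda-L|+\eps\Lambda'}.
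\]
Integrating out the non-critical variables, we obtain for every function $\Psi\ge0$ of the critical $\ell_i$
\begin{align}\label{eq:master}
\int_\alpha\Psi\,(1+\beta f\circ g)\le CL^{1-j_*}\int_{[1,\infty)^{j_\alpha}}\Psi\,e^{-\eps|\Lambda-L|}\,\dd\ell.
\end{align}
For $j_\alpha=0$ this reads $\int_\alpha(1+\beta f\circ g)\le C\beta^{-\eps}$.

Now let $j=j_\alpha\ge1$. The image of $\dd\ell$ under $\Lambda$ is carried by $[2,\infty)$ and has density at most $C\Lambda^{j-1}$. The image of $e_\alpha\,\dd\ell$ has density at most $C\Lambda^{j-3}$; for $j=1$ it even decays exponentially. So~\eqref{eq:master} and~\eqref{eq:speed} give
\begin{align}\label{eq:ints}
\int_\alpha1\le CL^{j-j_*},\qquad\int_\alpha e_\alpha\le CL^{-2},\qquad\int_\alpha|Dg\,b_\alpha|^2\le C\beta^{-\eps},
\end{align}
where the last bound uses $\eps<2/N_*$. Moreover,
\begin{align}\label{eq:ints2}
\int_\alpha\Bigl|\frac{j-1}\Lambda-\frac{j_*-1}L\Bigr|\le CL^{-2}.
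\end{align}
For $j=j_*$ this holds because the integrand equals $(j_*-1)|\Lambda-L|/(\Lambda L)$. For $j<j_*$ the two fractions satisfy the bound separately.

Finally, take a chart with $j_\alpha=j_*$ and any smaller cube around its centre. Restrict $z$ and the non-critical $\ell_i$ in~\eqref{eq:dens} to suitable bounded intervals. The critical variables then range over a set of volume at least $C^{-1}L^{j_*-1}$. So the mass of the cube stays bounded away from zero as $\beta\to\infty$.

\smallskip
\noindent\underline{Step 4:} Conclusion. Take $\phi\in C_c^\infty(B)$ with $\phi=1$ near $x'$. We apply Proposition~\ref{prop:trap} with $K=\Sigma\cap\supp\phi$ and
\[
\psi_t=\bigl(\beta^{\lambda_0}L^{1-j_*}\bigr)^{1/2}\phi,\qquad\nu_t=\phi^2G_{\beta(t)},\qquad a_t=\frac p{|t|}\,\hat b.
\]
Condition~(a) is the lower bound at the end of Step~3.

For~(b), note that on the compact set $\{y\in\supp\phi:\dist(y,K)\ge\delta\}$ every zero of $f$ has learning coefficient larger than $\lambda_0$. So $f^{-c'}$ is integrable on this set for some $c'>\lambda_0$. Since $e^{-\beta f}\le C(\beta f)^{-c'}$, its $\nu_t$-mass is at most $C\beta^{\lambda_0-c'}$.

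For~(c), we compute
\begin{align*}
\partial_t\nu_t-\dv(a_t\nu_t)=\frac p{|t|}\Bigl[\Bigl(\lambda_0-\frac{j_*-1}L-\dv\hat b-\beta\bigl(f-\langle\hat b,\nabla f\rangle\bigr)\Bigr)\phi^2-2\phi\langle\hat b,\nabla\phi\rangle\Bigr]G_\beta.
\end{align*}
Above $B$ we have $\sum_\alpha\chi_\alpha=1$ and $\dv\hat b=\sum_\alpha(\chi_\alpha\dv b_\alpha+b_\alpha\chi_\alpha)$. By~\eqref{eq:divb}, \eqref{eq:ints}, \eqref{eq:ints2} and the bound for charts with $j_\alpha=0$, the $L^1$-norm of the right-hand side is at most $C|t|^{-1}L^{-2}$. By~\eqref{eq:ints}, the second term of $\mathcal E(t)$ is at most $C(1+t^{-2}\beta^{-\eps})$. Altogether, for $t$ close to $0$,
\[
\mathcal E(t)\le C\Bigl(\frac1{|t|\log^2(1/|t|)}+1+|t|^{p\eps-2}\Bigr).
\]
This is integrable at $0$ because $p\eps>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo1}}\label{sec36}

Let $\gamma_0=N_*^2/(2N_*^2-1)$, and take the partition of Lemma~\ref{le:lip}. The condition $\gamma<\gamma_0$ is equivalent to $p>N_*^2$, so~(E) holds by Lemma~\ref{le:euler}.

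If $(Y_{t_n})$ is bounded and accumulates only in $Z$, then $\IL_O$ occurs, up to a null set. Since $|t_n|$ is of order $n^{1-2\gamma}$, Proposition~\ref{prop:drift}(c) gives~(i) for $(Y_{t_n})$. Propositions~\ref{prop:ac} and~\ref{prop:charge} give~(ii) and~(iii) for $(Y_{t_n})$. Each of these statements says that a set of sequences as in Lemma~\ref{le:transfer} has zero, respectively positive, probability. Hence they hold for $(X_n)$. \qed

\section{Proof of Theorem~\ref{theo2}}\label{sec4}

Let $U$ be the unit disc, $F=\operatorname{Re}z^q$ and $H=\operatorname{Im}z^q$. The functions $F$ and $H$ are harmonic, and their gradients are orthogonal and of length $q|z|^{q-1}$. Moreover $\langle x,\nabla f(x)\rangle=2qf(x)$. The condition $\gamma<q/(2q-1)$ is equivalent to $p>q$. By Lemma~\ref{le:transfer} it suffices to consider the diffusion.

\subsection{The case $p>q$}

The field $b=F\nabla F/(2|\nabla F|^2)$ is homogeneous of degree one and smooth off the origin, hence Lipschitz. It satisfies $\langle b,\nabla f\rangle=f$ and $|b|\le f^{1/(2q)}$. After a cut-off outside $U$, it gives~(E) with $O=U$ and $c=1/(2q)$.

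Let $\phi\in C_c^\infty(\R^2)$ be equal to $1$ on $U$. We apply Proposition~\ref{prop:trap} with $K=\{0\}$ and
\[
\psi_t(x)=\beta^{1/(2q)}\phi\bigl(x/\sqrt{|t|}\bigr),\qquad a_t(x)=\frac p{|t|}\,\frac x{2q}\quad\text{on }U.
\]
By homogeneity, $\nu_t^0=\beta^{1/q}e^{-\beta f}$ solves $\partial_t\nu_t^0=\dv(a_t\nu_t^0)$ exactly. Derivatives of the cut-off are supported in $\{|x|^2\ge|t|\}$. Substituting $y=\beta^{1/(2q)}x$, we get
\[
\mathcal E(t)\le\frac C{|t|}\int\min\Bigl(1,\frac{|x|^2}{|t|}\Bigr)\nu_t^0(x)\,\dd x\le\frac C{|t|}\bigl(|t|\beta^{1/q}\bigr)^{-1/4}\int|y|^{1/2}e^{-f(y)}\,\dd y.
\]
The last integral is finite, because $q\ge3$ and the integral of $e^{-f}$ over the circle of radius $R$ is $O(R^{1-q})$. Since $|t|\beta^{1/q}$ is a multiple of $|t|^{1-p/q}$, condition~(c) holds. Also $\int\nu_t\to\int e^{-f}>0$, which is~(a), and~(b) is clear. Hence $\P(Y_t\to0)>0$.

\subsection{The case $p<q$}

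A path that converges to $0$ eventually stays in $U$. So we may take $\tilde f=f$ in~\eqref{eq:sde}, provided we allow an arbitrary starting time and point. Then
\[
\dd|Y_t|^2=\bigl(2-2q\beta f(Y_t)\bigr)\,\dd t+2\langle Y_t,\dd W_t\rangle.
\]
It follows that there is no explosion, and that $\E_{t,x}|Y_s|^{2k}\le C_k(|x|^2+s-t)^k$ for all $k\in\N$. The process $H(Y_t)$ is a martingale with bracket $q^2\int|Y_t|^{2q-2}\,\dd t$. Let $H_*$ be its limit and put $\varrho^2=|x|^2+|t|$. By the Burkholder--Davis--Gundy inequality,
\begin{align}\label{eq:four}
\E_{t,x}[H_*^4]\le C\bigl(H(x)^2+|t|\varrho^{2q-2}\bigr)^2.
\end{align}

Call $(t,x)$ \emph{good} if one of the following holds:
\begin{enumerate}
\item[(A)] $\beta(t)|t||x|^{2q-2}\le1$;
\item[(B)] $|F(x)|\le|H(x)|$ and $|x|^2\ge|t|$.
\end{enumerate}
We claim that, for good $(t,x)$ with $|t|\le1$,
\begin{align}\label{eq:two}
\E_{t,x}[H_*^2]=H(x)^2+q^2\int_t^0\E_{t,x}|Y_s|^{2q-2}\,\dd s\ge C^{-1}\bigl(H(x)^2+|t|\varrho^{2q-2}\bigr).
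\end{align}
In case~(B) this follows from $H(x)^2\ge\frac12|x|^{2q}$. In case~(A) we have $\beta(t)|t|\varrho^{2q-2}\le C$, because $p<q$. So there is a constant $\delta\in(0,\frac12)$ such that, for $0\le s-t\le\delta|t|$,
\[
\E_{t,x}|Y_s|^2\ge|x|^2+2(s-t)-C(s-t)\beta(t)(|x|^2+s-t)^q\ge\tfrac12(|x|^2+s-t).
\]
Jensen's inequality now gives~\eqref{eq:two}.

By~\eqref{eq:four}, \eqref{eq:two} and the Cauchy--Schwarz inequality, $\P_{t,x}(H_*\ne0)\ge C^{-1}$ for all such $(t,x)$. On $\{Y_t\to0\}$ we have $H_*=0$. By L\'evy's zero-one law, almost surely on this event, $(t,Y_t)$ is not good for all rational $t$ close to $0$. By continuity, for all $t$ close to $0$,
\[
\beta(t)|t||Y_t|^{2q-2}\ge1,\qquad\text{that is,}\qquad|Y_t|^2\ge C^{-1}|t|^{(p-1)/(q-1)}.
\]
As $(p-1)/(q-1)<1$, this implies $|Y_t|^2\ge|t|$ eventually. The failure of~(B) then gives $f(Y_t)\ge\frac12|Y_t|^{2q}$. Now
\[
\dd\log|Y_t|=-q\beta\,\frac{f(Y_t)}{|Y_t|^2}\,\dd t+\frac{\langle Y_t,\dd W_t\rangle}{|Y_t|^2}.
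\]
The drift is eventually at most $-q/(2|t|)$. The martingale part converges, because $\int^0|Y_t|^{-2}\,\dd t<\infty$. Hence $|Y_t|=O(|t|^{q/2})$, which contradicts $|Y_t|^2\ge|t|$. Therefore $\P(Y_t\to0)=0$.

The last assertion of the theorem follows since $q/(2q-1)\downarrow\frac12$ as $q\to\infty$. \qed

\section{Sparse recovery with diagonal networks}\label{sec5}

Theorem~\ref{theo1} applies to every analytic risk, in particular to the risks of the analytic neural networks of~\cite{DK21}, when these are trained with~\eqref{eq:sgd}. We work out one model in which its conclusion is explicit.

A \emph{diagonal network of depth $q$}, see~\cite{WGL20}, has parameters $x=(u,v)\in\R^k\times\R^k$ and represents the vector $w(x)=(u_i^q-v_i^q)_{i=1}^k$. Let $m<k$, and let $A\in\R^{m\times k}$ be a matrix in which any $m$ columns are linearly independent. Let $w^*\in\R^k$ have $s<m$ non-zero entries, and consider
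\[
f(x)=|Aw(x)-Aw^*|^2.
\]
The vectors with zero loss form an affine space of dimension $k-m\ge1$. In~\cite{WGL20} a bias of the gradient flow towards sparse solutions arises in the limit of small initialisation. Here the noise produces the sparse solution exactly, from any initialisation and without a penalty.

\begin{theorem}\label{theo3}
If $q>2(k-s)/(m-s)$, there is $\gamma_0>\frac12$ such that, for all $\gamma\in(\frac12,\gamma_0)$ and all $C_\gamma$, $\sigma$ and $X_0$,
\[
\P\bigl(X_\infty\text{ exists and }w(X_\infty)=w^*\bigr)>0.
\]
\end{theorem}

\begin{proof}
Choose $x^*$ with $w(x^*)=w^*$ and $u_i^*=v_i^*=0$ whenever $w_i^*=0$. Let $U$ be a ball around $x^*$ on which $(u_i,v_i)\ne0$ for all $i$ in the support of $w^*$.

We have $f\le C\eps$ as soon as $|w_i-w_i^*|\le\eps^{1/2}$ on the support of $w^*$ and $|u_i|,|v_i|\le\eps^{1/(2q)}$ off it. In every neighbourhood of $x^*$ these points have volume at least of order $\eps^{s/2+(k-s)/q}$. Hence
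\[
\lambda(x^*)\le\frac s2+\frac{k-s}q<\frac m2.
\]

Now let $x\in Z$ with $w(x)\ne w^*$. The vector $w(x)-w^*$ lies in the kernel of $A$, so it has more than $m$ non-zero entries. For each of the corresponding indices, $(u_i,v_i)\ne0$. Thus $Aw$ is a submersion at $x$, and $\lambda(x)=m/2$.

So every $x\in Z$ with $\lambda(x)=\lambda(x^*)$ satisfies $w(x)=w^*$, and Theorem~\ref{theo1}(iii) gives the claim.
\end{proof}

\end{document}
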